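# CONVERGENCE OF ALTERNATING MINIMIZATION WITH NONUNIQUE STEPS: A SHARP DIMENSION THRESHOLD AND APPLICATIONS TO KRONECKER AND ENTROPIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for exact alternating minimization usually require the subproblems to have unique solutions. We study how much nonuniqueness can be tolerated. Let the objective be a $C^2$ function plus lower semicontinuous functions of the $n$ separate blocks, all semialgebraic or definable in one o-minimal structure. After a generic linear term is added, every bounded sequence of iterates converges linearly, however ties are broken, unless a limiting subproblem in one of the blocks $2,\dots,n-1$ has an infinite solution set $S$ with $\dim\operatorname{aff}S\le(n-1)\dim S$. This inequality is sharp for every $n\ge3$. For Kronecker approximation of a generic matrix by factors from compact, normalized, definable sets, no linear term is needed and the constant $n-1$ improves to the sharp constant $2$. For semialgebraic objectives with an entropy term, no genericity is needed to show that bounded iterates have finitely many accumulation points. If such a problem is posed on standard-form polyhedra and its subproblems have unique solutions, bounded iterates converge linearly at all but finitely many temperatures.

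**Key words.** alternating minimization, coordinate descent, Powell's example, linear convergence, structured Kronecker approximation, o-minimal structure, Ax–Schanuel theorem

**AMS subject classifications.** 65K05, 90C26, 15A69, 14P10

## 1. Introduction.

Alternating minimization of a function $h$ of $z=(x^{(1)},\dots,x^{(n)})\in\mathbb R^{I_1}\times\dots\times\mathbb R^{I_n}=\mathbb R^N$, $n\ge2$, is the scheme

$$x^{(\ell)}_{k+1}\in\operatorname*{arg\,min}_{w}\ h\big(x^{(1)}_{k+1},\dots,x^{(\ell-1)}_{k+1},w,x^{(\ell+1)}_k,\dots,x^{(n)}_k\big),\qquad \ell=1,\dots,n.\tag{1.1}$$

Throughout the paper,

$$h(z)=Q(z)+\sum_{\ell=1}^n r_\ell(x^{(\ell)}),\tag{1.2}$$

where $Q\in C^2(\mathbb R^N)$ and each $r_\ell:\mathbb R^{I_\ell}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. Constraints enter through indicator functions. No convexity is assumed.

Guan, Jiang, Dong and Chu [12, Theorem 2.5], building on [4], prove convergence of bounded iterates for a smooth objective under three conditions. Each subproblem must have a unique, smoothly varying solution. The accumulation points must be finite in number. One of them must be a local minimizer with positive definite Hessian. In their applications, the last two conditions are justified by genericity of the data.

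Some form of the first condition appears in most of the literature. Grippo and Sciandrone [11] and Tseng [20] obtain stationarity of accumulation points from strict quasiconvexity or uniqueness in $n-2$ blocks; see [17] for nonconvex constraint sets. Kurdyka–Łojasiewicz arguments give convergence of the whole sequence when the subproblems are strongly convex or carry proximal terms [2, 24]. Hu and Ye [14] prove generic linear rates for least squares problems on smooth varieties, under assumptions on the algorithm which their tensor method meets by a proximal correction. The obstacle is Powell's example [19], in which the iterates approach a cycle of nonstationary points joined by ties. That example is sensitive to perturbation [23], which leaves the question of when such cycles can survive for generic data.

Our main result, Theorem 2.7, gives a sharp answer for the family

$$h_a(z)=h(z)-\langle a,z\rangle.\tag{1.3}$$

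For definable $h$ and generic $a$, all three conditions of [12] can be dropped and bounded iterates converge linearly, with one exception. A limiting subproblem in one of the blocks $2,\dots,n-1$ may have an infinite solution set $S$ whose affine hull satisfies

$$\dim\operatorname{aff}S\le(n-1)\dim S.\tag{1.4}$$

The generic theory of critical points [9] is not enough to prove this, because the points of a Powell cycle are not critical. The new ingredient is a dimension count over a whole sweep. The limit we obtain minimizes the objective in each block, but it need not be a local minimizer.

Section 2 develops the theory. Section 3 applies it to coordinate descent and shows that (1.4) is sharp and that no tie-breaking rule removes the exception. Section 4 treats two problems without an added linear term: structured Kronecker approximation of a generic matrix, and entropic problems with arbitrary semialgebraic data.

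## 2. Basic theory.

We first prove a local criterion for a fixed objective and then show when generic data satisfy it. Write $z^{(\ell)}$ for the $\ell$-th block of $z$, and put

$$h_\ell(w;z)=Q(z^{(1)},\dots,z^{(\ell-1)},w,z^{(\ell+1)},\dots,z^{(n)})+r_\ell(w),\qquad S_\ell(z)=\operatorname*{arg\,min}_w h_\ell(w;z).$$

The point $z$ is *optimal in block $\ell$* if $z^{(\ell)}\in S_\ell(z)$, and is a *blockwise minimizer* if this holds for all $\ell$. Blocks $2,\dots,n-1$ are called *inner*. We use the Fréchet subdifferential, for which $\partial h(z)=\nabla Q(z)+\prod_\ell\partial r_\ell(z^{(\ell)})$. Every blockwise minimizer is therefore *critical*, that is, $0\in\partial h(z)$.

A *run* is a sequence $\{p_t\}$ in which $p_t$ is obtained from $p_{t-1}$ by replacing block $t$ with any element of $S_t(p_{t-1})$. Block indices are read modulo $n$. The iterates of (1.1) are $z_k=p_{kn}$. The run *converges linearly* if $\|z_k-z^*\|\le C\rho^k$ for some $z^*$, $C$ and $\rho<1$.

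**LEMMA 2.1.** *Let a run be bounded and let $h^*=\lim h(p_t)$. Every sequence $k_j\to\infty$ has a subsequence along which $p_{k_jn+t}\to y_t$ for all $t\in\mathbb Z$. For such a limit path $\{y_t\}$, we have $h(y_t)=h^*$, and $y_t$ is optimal in blocks $t$ and $t+1$.*

*Proof.* The values $h(p_t)$ are finite and nonincreasing for $t\ge n$. The subsequence is obtained by diagonalization. For $p=p_{k_jn+t}$ and every $w$ we have $h_t(p^{(t)};p)\le h_t(w;p)$. By lower semicontinuity, $y_t$ is optimal in block $t$. The choice $w=y_t^{(t)}$ also gives $r_t(p^{(t)})\to r_t(y_t^{(t)})$. Each block of $p$ was set in one of the last $n$ steps, so $h(y_t)=h^*$. Finally, $y_t$ and $y_{t+1}$ have the same value and agree outside block $t+1$. Hence $y_t$ is optimal in that block too. □

We call $(y_1,\dots,y_{n-1})$ a *stalled sweep* if each $y_\ell$ is optimal in blocks $\ell$ and $\ell+1$, and $y_{\ell-1},y_\ell$ agree outside block $\ell$ for each inner $\ell$. Every limit path provides a stalled sweep, and so does each of its shifts by a multiple of $n$.

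Two local properties will replace the Hessian condition.

a. Block $\ell$ is *stable* at $z$ if $S_\ell(z)$ is a single point and, for some closed ball $B$ centered there, the minimizer of $h_\ell(\cdot;z)-\langle b,\cdot\rangle$ over $B$ is unique and Lipschitz in $b$ for small $b$. This is uniqueness together with tilt stability [18].

b. A critical point $z^*$ is *nondegenerate* if there is $\kappa$ such that $\|z-z^*\|\le\kappa\|e\|$ for all $(z,e)$ near $(z^*,0)$ with $e\in\partial h(z)$.

The next lemma is a version of the known relation between tilt stability and quadratic growth [10].

**LEMMA 2.2.** *Let block $\ell$ be stable at $z^*$, with ball $B$. There is $\gamma>0$ such that, for all $z$ near $z^*$, $w\in B$ and $w^+\in S_\ell(z)\cap B$,*
$$h_\ell(w;z)-h_\ell(w^+;z)\ge\gamma\|w-w^+\|^2.$$

*Proof.* Let $\phi=h_\ell(\cdot;z^*)$. Let $\sigma(b)$ and $m(b)$ be the minimizer and the minimum of $\phi-\langle b,\cdot\rangle$ over $B$. Suppose $\sigma$ is $L$-Lipschitz for $\|b\|\le2\eta$, and enlarge $L$ so that $L\eta$ exceeds the radius of $B$. For $\|b\|,\|c\|\le\eta$ and $w\in B$,
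$$\phi(w)-\langle b+c,w\rangle\ge m(b+c)\ge m(b)-\langle c,\sigma(b+c)\rangle\ge m(b)-\langle c,\sigma(b)\rangle-L\|c\|^2.$$
Taking $c=(w-\sigma(b))/(2L)$ gives
$$\phi(w)-\langle b,w\rangle\ge m(b)+\frac{\|w-\sigma(b)\|^2}{4L}.\tag{2.1}$$

For $z$ near $z^*$ we have $h_\ell(\cdot;z)=\phi+g$, where $\|\nabla g\|\le\eta$ and $\|\nabla^2g\|\le1/(4L)$ on $B$. The map $b\mapsto-\nabla g(\sigma(b))$ is a contraction of the ball $\|b\|\le\eta$. At its fixed point $b$, inequality (2.1) and Taylor's formula give
$$h_\ell(w;z)\ge h_\ell(\sigma(b);z)+\frac{\|w-\sigma(b)\|^2}{8L},\qquad w\in B.$$
In particular $w^+=\sigma(b)$. □

The following criterion combines the error bound method of Luo and Tseng [15] with the trapping argument of Moré and Sorensen [16]. It requires no growth in the first or last block.

**THEOREM 2.3.** *Let a run be bounded, and suppose that some limit path has $y_1=z^*$. Assume that*

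1. *$z^*$ is a nondegenerate critical point at which the inner blocks are stable;*
2. *every limit path with $y_1=z^*$ has $y_{n+1}=z^*$.*

*Then $z^*$ is a blockwise minimizer and the run converges linearly to it.*

*Proof.* If $y_1=z^*$, then Lemma 2.1 and uniqueness in the inner blocks give $y_1=\dots=y_{n-1}$. Thus $z^*$ is a blockwise minimizer and $h(z^*)=h^*$. Put $\hat z_k=p_{kn+1}$ and $\Delta_k=h(\hat z_k)-h(\hat z_{k+1})$, so that $\Delta_k\to0$. Arguing by subsequences, we obtain the following property.

(∗) The points $p_{kn+1},\dots,p_{kn+n-1}$ and $\hat z_{k+1}$ lie in any prescribed neighborhood of $z^*$ once $k$ is large and $\hat z_k$ is close enough to $z^*$.

Fix a small $\delta>0$ and consider large $k$ with $\|\hat z_k-z^*\|<\delta$. By (∗) and Lemma 2.2, each inner step of this sweep has length $O(\sqrt{\Delta_k})$.

Let $p=p_{kn+n-1}$. Obtain an auxiliary point $\tilde z$ from $p$ by replacing its last block with a minimizer of $h_n(w;p)+\frac12\|w-p^{(n)}\|^2$. A minimizer exists because $h_n(\cdot;p)$ is lower semicontinuous and attains its infimum. Then
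$$h(\hat z_{k+1})\le h(\tilde z)\le h(p)-\tfrac12\|\tilde z-p\|^2,\tag{2.2}$$
so $\|\tilde z-p\|^2\le2\Delta_k$. The optimality conditions show that $e\in\partial h(\tilde z)$, where
$$e^{(\ell)}=\nabla_\ell Q(\tilde z)-\nabla_\ell Q(p_{kn+\ell})\quad(\ell<n),\qquad e^{(n)}=p^{(n)}-\tilde z^{(n)}.$$
Since $\|e\|=O(\sqrt{\Delta_k})$, nondegeneracy places $\tilde z$, and hence $p_{kn+1},\dots,p_{kn+n-1}$, within $O(\sqrt{\Delta_k})$ of $z^*$.

Now compare $\tilde z^{(\ell)}$ with $z^{*(\ell)}$ in the minimization that produced it. Taylor's formula yields
$$r_\ell(\tilde z^{(\ell)})-r_\ell(z^{*(\ell)})\le\langle\nabla_\ell Q(z^*),z^{*(\ell)}-\tilde z^{(\ell)}\rangle+O(\Delta_k).$$
When we sum over $\ell$ and add $Q(\tilde z)-Q(z^*)$, the linear terms cancel. Using (2.2), we conclude that
$$\|\hat z_k-z^*\|^2\le C\Delta_k,\qquad h(\hat z_{k+1})-h^*\le C\Delta_k,\tag{2.3}$$
with $C$ independent of $k$.

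For large $k$, the first inequality and (∗) give $\|\hat z_{k+1}-z^*\|<\delta$. By induction, (2.3) holds for all large $k$. The second inequality then reads $h(\hat z_{k+1})-h^*\le\frac{C}{1+C}(h(\hat z_k)-h^*)$, and the first gives linear convergence of $\hat z_k$. Each block of $z_k$ is a block of $\hat z_{k-1}$ or $\hat z_k$, which completes the proof. □

If the subproblems have unique solutions, every limit path is constant and condition 2 holds. A positive definite Hessian at an unconstrained local minimizer then gives condition 1. Thus Theorem 2.3 contains [12, Theorem 2.5] in the unconstrained setting of its proof, without the finiteness assumption.

We turn to generic data. *Definable* will refer to a fixed o-minimal expansion of the real field, and we call $h$ definable if $Q$ and all $r_\ell$ are. The reader may think of semialgebraic functions. We shall also use the structures generated by restricted analytic functions and by the exponential. The following facts can be found in [7, 8].

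a. Sets described by first-order formulas in definable data are definable.

b. A definable set has a finite partition into $C^2$ cells on which finitely many given definable functions are $C^2$. Sets of dimension zero are finite.

c. Definable maps do not increase dimension, and the dimension of a fiber depends definably on its base point. If all fibers have dimension at most $s$, the dimension of the domain exceeds that of the image by at most $s$.

A property is *generic* if it holds outside a definable set of less than full dimension. Such a set is nowhere dense and has measure zero.

On a cell where $r_\ell$ is smooth, the tangential part of a subgradient equals the gradient along the cell. This gives the familiar bound (see [9])
$$\dim\operatorname{graph}\partial r_\ell\le I_\ell.\tag{2.4}$$

For a proper definable function $\phi$ on $\mathbb R^I$, let $S(b)=\arg\min(\phi-\langle b,\cdot\rangle)$. When $S(b)\neq\emptyset$, define the *defect* of $b$ to be $0$ if $S$ is single-valued and Lipschitz near $b$, and $\max\{1,\dim\operatorname{aff}S(b)\}$ otherwise. The next lemma is a definable form of a classical fact on singular points of convex functions [1].

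**LEMMA 2.4.** *The vectors of defect $d$ form a set of dimension at most $I-d$.*

*Proof.* Partition this set into cells $M$ on which $m(b)=\min(\phi-\langle b,\cdot\rangle)$ is $C^2$. Let $b\in M$ and $w\in S(b)$. The function $b'\mapsto\phi(w)-\langle b',w\rangle-m(b')$ is nonnegative on $M$ and vanishes at $b$. Hence the projection of $w$ onto the tangent space $\mathcal T_bM$ is $-\nabla_Mm(b)$, and $\dim\operatorname{aff}S(b)\le I-\dim M$. If $M$ is open, then $S=-\nabla m$ on $M$ and $d=0$. In every case $d\le I-\dim M$. □

For critical points we adapt the finite selection argument of Drusvyatskiy, Ioffe and Lewis [9].

**LEMMA 2.5.** *Let $h$ be definable, let $\Phi:\mathbb R^N\to\mathbb R^P$ be polynomial, and put $h_\theta=h-\langle\theta,\Phi\rangle$. Assume that*

1. *the set $\mathcal K=\{(\theta,z):0\in\partial h_\theta(z)\}$ has dimension at most $P$;*
2. *there is $C$ such that $e\in\partial h_\theta(z)$ implies $(\theta',z)\in\mathcal K$ for some $\theta'$ with $\|\theta'-\theta\|\le C\|e\|$.*

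*Then, near a generic $\theta$, the critical points are given by finitely many $C^1$ maps $\zeta_j$, whose values $c_j(\theta)=h_\theta(\zeta_j(\theta))$ satisfy $\nabla c_j=-\Phi(\zeta_j)$. All critical points are nondegenerate, and two with the same value have the same image under $\Phi$.*

*Proof.* Take a cell decomposition of $\mathcal K$. By assumption 1, the cells over an open cell of $\mathbb R^P$ are disjoint graphs of maps $\zeta_j$. Refine the base so that on each open cell the $\zeta_j,c_j$ are $C^1$ and each $c_i-c_j$ has constant sign.

Since $\zeta_j(\theta)$ is critical, the differentiable function
$$\theta'\mapsto h_\theta(\zeta_j(\theta'))=c_j(\theta')+\langle\theta'-\theta,\Phi(\zeta_j(\theta'))\rangle$$
has zero derivative at $\theta$. Thus $\nabla c_j=-\Phi(\zeta_j)$. If $c_i(\theta)=c_j(\theta)$, then $c_i=c_j$ on the cell, so $\Phi(\zeta_i)=\Phi(\zeta_j)$.

Finally, let $e\in\partial h_\theta(z)$ with $(z,e)$ near $(\zeta_j(\theta),0)$. By assumption 2, $z=\zeta_i(\theta')$ with $\|\theta'-\theta\|\le C\|e\|$. Continuity forces $i=j$, and so $\|z-\zeta_j(\theta)\|=O(\|e\|)$. □

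The family (1.3) satisfies both assumptions with $\Phi(z)=z$. The first follows from (2.4), and the second holds with $a'=a+e$.

We now come to the central count. For a stalled sweep of $h_a$ and an inner index $\ell$, let $s_\ell$ be the dimension of the solution set of the $\ell$-th subproblem of $h_a$ at $y_\ell$. Let $d_\ell$ be the defect of $a^{(\ell)}$ for the function $h_\ell(\cdot;y_\ell)$ formed from $h$.

**LEMMA 2.6.** *Let $h$ be definable. For generic $a$, every stalled sweep of $h_a$ satisfies*
$$d_i\le s_i+\sum_{\ell=2}^{n-1}s_\ell,\qquad i=2,\dots,n-1.\tag{2.5}$$

*Proof.* Fix $i$ and the integers $d_i,s_2,\dots,s_{n-1}$. Let $\mathcal C$ be the definable set of tuples $(a,y_1,\dots,y_{n-1})$ in which the sweep is stalled and has these invariants. For $\ell\ne i$ put
$$v_\ell=\begin{cases}a^{(\ell)}-\nabla_\ell Q(y_\ell),&\ell<i,\\ a^{(\ell)}-\nabla_\ell Q(y_{\ell-1}),&\ell>i.\end{cases}\tag{2.6}$$
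The point at which the gradient is evaluated is optimal in block $\ell$ and has the same $\ell$-th block as $y_i$. Hence $v_\ell\in\partial r_\ell(y_i^{(\ell)})$. We recover the tuple in stages, bounding the dimension of the choices at each stage when the earlier choices are fixed.

a. Choose the pairs $(y_i^{(\ell)},v_\ell)$ for $\ell\ne i$. By (2.4), this contributes at most $N-I_i$.

b. The function $h_i(\cdot;y_i)$ is now known. By Lemma 2.4, choosing $a^{(i)}$ contributes at most $I_i-d_i$.

c. The $i$-th solution set is now known. Choosing $y_{i-1}^{(i)}$ and $y_i^{(i)}$ in it contributes at most $2s_i$, and determines $y_{i-1}$ and $y_i$.

d. Take $\ell=i+1,\dots,n$ in turn. The point $y_{\ell-1}$ is known, so (2.6) determines $a^{(\ell)}$ and thus the $\ell$-th solution set. If $\ell<n$, choosing $y_\ell$ contributes at most $s_\ell$.

e. Take $\ell=i-1,\dots,1$ in turn. The point $y_\ell$ is known, so (2.6) determines $a^{(\ell)}$. If $\ell>1$, then $y_{\ell-1}$ is also optimal in block $\ell$, and choosing it contributes at most $s_\ell$.

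The whole tuple is now determined. Therefore
$$\dim\mathcal C\le N-d_i+s_i+\sum_{\ell=2}^{n-1}s_\ell.$$
If (2.5) fails, the projection of $\mathcal C$ onto $a$ has dimension less than $N$. There are only finitely many choices of $i$ and of the invariants. □

**THEOREM 2.7.** *Let $h$ in (1.2) be definable. For generic $a\in\mathbb R^N$, every bounded run for $h_a$ satisfies at least one of the following.*

1. *It converges linearly to a blockwise minimizer.*
2. *For some inner $\ell$ and some accumulation point $y$ of $\{p_{kn+\ell}\}_k$, the solution set $S$ of the $\ell$-th subproblem of $h_a$ at $y$ is infinite and satisfies $\dim\operatorname{aff}S\le(n-1)\dim S$.*

*The exceptional set of $a$ depends neither on the starting point nor on the choices of minimizers.*

*Proof.* Take $a$ as in Lemmas 2.5 and 2.6, and suppose that alternative 2 fails. Consider any limit path. If $n\ge3$, choose an inner $i$ with $s_i$ largest. If $s_i\ge1$, then $d_i$ is the dimension of the affine hull of the $i$-th solution set, and (2.5) gives $d_i\le(n-1)s_i$. This is alternative 2. Hence all $s_\ell$ vanish, and by (2.5) so do all $d_\ell$.

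For every $n\ge2$, it follows that $y_1=\dots=y_{n-1}$ is a critical point with value $h^*$ at which the inner blocks are stable. The same holds for $y_{n+1}$, by shifting the path. Lemma 2.5 shows that $y_1$ is nondegenerate and that $y_{n+1}=y_1$. Theorem 2.3 applies. □

**COROLLARY 2.8.** *Let $h$ be definable. Every bounded run converges linearly for each of the following objectives.*

1. *$h_a$ with generic $a$, provided that $n=2$ or that the inner subproblems of $h_a$ have finitely many solutions.*
2. *$h(z)-\sum_{m=1}^n\langle a_m,z^{\odot m}\rangle$ with generic $(a_1,\dots,a_n)$, where $z^{\odot m}$ is the entrywise power.*

*Proof.* The first case is immediate. In the second, replace each block $x$ by $\Lambda(x)=(x,x^{\odot2},\dots,x^{\odot n})$, and set $r_\ell=+\infty$ off the closed image of $\Lambda$. The perturbation becomes linear. A definable set $S$ of dimension $s\ge1$ projects onto a set with interior in some $s$ coordinates. The constant $1$ and the first $n$ powers of these coordinates are linearly independent on $S$. So $\dim\operatorname{aff}\Lambda(S)\ge ns$, which excludes alternative 2. □

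## 3. Applications to some classical cases.

We first apply the theory to the method studied by Powell, and then examine the limits of Theorem 2.7. Our examples are built on the quadratic part of his function [19],
$$q(X,Y,W)=-\langle X,Y\rangle-\langle Y,W\rangle-\langle W,X\rangle.$$
This form does not depend on a variable when the other two sum to zero. For every $U$ it therefore admits the run
$$(U,-U,U)\to(-U,-U,U)\to(-U,U,U)\to(-U,U,-U)\to\cdots.\tag{3.1}$$
Its Hessian is invertible. Hence $q(z)-\langle a,z\rangle=q(z-\bar z)+\text{const}$, where $a\mapsto\bar z$ is a linear isomorphism.

### 3.1. Coordinate descent for analytic functions.

With scalar blocks, analyticity and a bounded level set exclude the second alternative.

**THEOREM 3.1.** *Let $h$ be real analytic on $\mathbb R^n$ and let all blocks be scalars. For almost every $a$, every run for $h_a$ whose level set $\{h_a\le h_a(z_0)\}$ is bounded converges linearly.*

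*Proof.* For an integer $R$, let $r_\ell$ be the indicator of $[-R,R]$. Let $Q=\chi h$, where $\chi$ is a compactly supported semialgebraic $C^2$ function equal to $1$ on $[-R,R]^n$. This problem is definable with restricted analytic functions. Discard the union over $R$ of the exceptional sets in Theorem 2.7.

Given a run, choose $R$ so that the cube contains its level set. At points of that level set, the original and restricted subproblems have the same solutions. If a solution set were infinite, then $h_a$ would be constant on the whole coordinate line by analyticity, and the level set would be unbounded. So alternative 1 holds. □

An exceptional set is necessary. At $a=0$, the coercive quartic $q+(X^2-1)^2+(Y^2-1)^2+(W^2-1)^2$ admits (3.1) with $U=1$.

### 3.2. Powell's cycle at the threshold.

Inequality (1.4) cannot be made strict.

**THEOREM 3.2.** *For every $n\ge3$ there is a quartic polynomial in $n$ blocks such that, for generic $a$, the function $h_a$ has a nonconstant periodic run in which every inner step has a solution set $S$ with $\dim S=1$ and $\dim\operatorname{aff}S=n-1$.*

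*Proof.* Put $m=n-2$. Let $X,Y,W$ be matrices with rows $1,\dots,m$ and columns $0,\dots,m$. The blocks are $X$, the $m$ rows of $Y$, and $W$. For $j=1,\dots,m$ define
$$\alpha_j(Y)=Y_{j0}-\sum_{i\ne j}Y_{ij},\qquad\beta_j(Y)=Y_{jj}-\sum_{i\ne j}Y_{ij},$$
and let $h=q+\sum_j\alpha_j^2\beta_j^2$. Write $\bar z=(\bar X,\bar Y,\bar W)$. For generic $a$, the numbers $\bar\alpha_j=\alpha_j(\bar Y)$ and $\bar\beta_j=\beta_j(\bar Y)$ are all nonzero. Let $U_{j0}=\bar\alpha_j$ and $U_{jj}=-\bar\beta_j$, and let the other entries of $U$ be zero.

Suppose each row of $Y$ is the corresponding row of $\bar Y+U$ or of $\bar Y-U$. Then $(\alpha_j,\beta_j)$ equals $(2\bar\alpha_j,0)$ or $(0,2\bar\beta_j)$, and the nonnegative quartic term vanishes. Hence (3.1), translated by $\bar z$ and with $Y$ updated row by row, is a periodic run.

When row $i$ is updated, its solution set is given by $\alpha_j\beta_j=0$ for all $j$. The equation with $j=i$ describes two crossing lines in the variables $(Y_{i0},Y_{ii})$. Each equation with $j\ne i$ allows exactly two values of $Y_{ij}$, because $\alpha_j\ne\beta_j$. The product of these sets has dimension $1$ and affinely spans $\mathbb R^{m+1}=\mathbb R^{n-1}$. □

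### 3.3. Persistent cycling with unique steps.

The preceding run chooses among tied minimizers. In the next example ties occur only in the limit, so no selection rule can help. It also shows that the unconditional statement for $n=2$ in Corollary 2.8 fails for $n=3$.

**THEOREM 3.3.** *There are three solid ellipsoids in $\mathbb R^6$ such that, for all sufficiently small $a$, minimization of $q-\langle a,\cdot\rangle$ over their product has a nonconvergent run in which every step has a unique solution.*

*Proof.* The symmetric circulant matrix with first row $(1,0,-\frac18,\frac12,-\frac18,0)$ is strictly diagonally dominant. It is therefore the Gram matrix of a basis $\nu_t$, $t\in\mathbb Z/6\mathbb Z$. Choose $\bar u$ with $\langle\nu_t,\bar u\rangle=1$ for all $t$. With $\mu_t=(\nu_t+\nu_{t+3})/2$, put
$$A_t=\mu_t\mu_t^\top+I-\frac{\bar u\bar u^\top}{\|\bar u\|^2},\qquad \psi_t(u)=\tfrac12\langle A_tu,u\rangle+\tfrac12\langle\nu_t-\nu_{t+3},u\rangle-\tfrac12.$$
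Then $A_t$ is positive definite, $\psi_t(\bar u)=0$, $\nabla\psi_t(\bar u)=\nu_t$, and $\psi_{t+3}(u)=\psi_t(-u)$. The ellipsoid $\{x:\psi_t((-1)^tx)\le0\}$ depends only on $t$ modulo $3$. We take it as the constraint for block $t$.

Write the block chosen at step $t$ as $\bar z^{(t)}+(-1)^tu_t$, and put $\psi_t^a(u)=\psi_t(u+(-1)^t\bar z^{(t)})$. Step $t$ maximizes $\langle u_{t-2}-u_{t-1},u\rangle$ subject to $\psi_t^a(u)\le0$. Thus $\{u_t\}_{t\ge-1}$ defines a run with unique steps if
$$\psi^a_t(u_t)=0\quad(t\ge-1),\qquad u_{t-2}-u_{t-1}=\lambda_t\nabla\psi_t^a(u_t),\quad\lambda_t>0\quad(t\ge1).\tag{3.2}$$

By the implicit function theorem, the six functions $\psi_t^a$ have a common zero $u^*$ that tends to $\bar u$ as $a\to0$. Let $\mathcal X$ be the set of sequences $(\rho_t,g_t)_{t\ge1}$ with $\rho_t\in[2,6]$ and $\|g_t-\nu_t\|\le\epsilon$. It is convex and compact in the product topology. Given such a sequence, set $\lambda_1=\delta$, $\lambda_{t+1}=\lambda_t/\rho_t$, and
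$$u_t=u^*+\sum_{s\ge t+2}\lambda_sg_s,\qquad m_t=\nabla\psi_t^a\Big(\frac{u_t+u_{t+6}}2\Big)\qquad(t\ge-1).$$
Define a new sequence by
$$g_t'=\nabla\psi_t^a(u_t)\quad(t\ge1),\qquad \rho'_{t+2}=-\sum_{s=t+3}^{t+7}\frac{\lambda_s}{\lambda_{t+3}}\,\frac{\langle m_t,g_s\rangle}{\langle m_t,g_{t+2}\rangle}\quad(t\ge-1).$$
If $m_t,g_s$ are replaced by $\nu_t,\nu_s$, the last expression becomes
$$4-\frac{\lambda_{t+4}}{\lambda_{t+3}}+8\frac{\lambda_{t+6}}{\lambda_{t+3}}\in[3.5,5].$$
Choose $\epsilon$ so that it stays in $[2,6]$ whenever $\|m_t-\nu_t\|\le\epsilon$ and $\|g_s-\nu_s\|\le\epsilon$. Then take $\delta>0$ and $a$ so small that $m_t$ and $g_t'$ always lie within $\epsilon$ of $\nu_t$. We obtain a continuous map of $\mathcal X$ into itself, which has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, the second condition in (3.2) holds and $\langle m_t,u_t-u_{t+6}\rangle=0$. Since $\psi_t^a$ is quadratic, this means $\psi_t^a(u_t)=\psi_t^a(u_{t+6})$. Iterating and using $u_t\to u^*$ gives the first condition. As $u^*\neq0$, each block $\ell$ has the two distinct accumulation points $\bar z^{(\ell)}\pm u^*$. □

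## 4. Applications to some new problems.

In approximation problems the objective is prescribed, and adding a linear term may not be acceptable. We now obtain results in which only the given matrix is generic, and then results that hold for all data.

### 4.1. Structured Kronecker approximation with several factors.

After a rearrangement of entries [22], approximating a matrix by a Kronecker product of $n$ structured factors is the problem
$$\min_{x^{(\ell)}\in\Omega_\ell}\ \tfrac12\|T-\Phi(z)\|^2,\qquad\Phi(z)=x^{(1)}\circ\dots\circ x^{(n)}.\tag{4.1}$$
For unstructured rank-one approximation, convergence and generic linear rates are known [21, 13]. Two orthogonal or stochastic factors are considered in [12].

Call $\Omega_\ell$ *normalized* if it lies on a sphere of positive radius centered at the origin, or on an affine hyperplane that misses the origin. Let $\Pi_\ell(v)$ be the set of points of $\Omega_\ell$ nearest to $v$.

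**THEOREM 4.1.** *Let the sets $\Omega_\ell$ be nonempty, compact, definable and normalized. Assume that, for each inner $\ell$,*
$$\dim\operatorname{aff}\Pi_\ell(v)>2\dim\Pi_\ell(v)\quad\text{whenever }\Pi_\ell(v)\text{ is infinite}.\tag{4.2}$$
*Then, for generic $T$, every run for (4.1) converges linearly to a blockwise minimizer.*

*Proof.* We use the equivalent objective $\frac12\|\Phi\|^2-\langle T,\Phi\rangle$, and put $P=\prod_\ell I_\ell$. Let $\kappa_\ell=\prod_{j\ne\ell}\|x^{(j)}\|^2$, and let $\kappa_\ell v_\ell$ be the contraction of $T$ with all factors except the $\ell$-th. The $\ell$-th subproblem minimizes $\kappa_\ell(\frac12\|w\|^2-\langle v_\ell,w\rangle)$ on $\Omega_\ell$, so its solution set is $\Pi_\ell(v_\ell)$.

Call $v$ *singular* if it has positive defect for $\frac12\|\cdot\|^2$ restricted to $\Omega_\ell$. If $v_\ell$ is not singular, block $\ell$ is stable. By Lemma 2.4 and (4.2), for inner $\ell$,
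$$\dim\{(v,w,w'):v\text{ singular},\ w,w'\in\Pi_\ell(v)\}\le I_\ell-1.\tag{4.3}$$

*Inner blocks.* In a stalled sweep, let $J$ be the set of inner indices with $v_\ell$ singular. Let $w_\ell$ and $w_\ell'$ be the $\ell$-th blocks of $y_1$ and $y_{n-1}$. For $\ell\notin J$ we have $w_\ell=w_\ell'$, and this point lies in a cell $M_\ell$ of a fixed partition of $\Omega_\ell$.

Fix $J\ne\emptyset$ and these cells. By (4.3), the data consisting of $w_\ell$ for $\ell\notin J$ and $(v_\ell,w_\ell,w_\ell')$ for $\ell\in J$ range over a set of dimension at most
$$D=\sum_{\ell\notin J}\dim M_\ell+\sum_{\ell\in J}(I_\ell-1).$$
Put $E_\ell(\xi)=w_1'\circ\dots\circ w_{\ell-1}'\circ\xi\circ w_{\ell+1}\circ\dots\circ w_n$. The data prescribe the numbers
$$\langle T,E_\ell(\xi)\rangle=\begin{cases}\kappa_\ell\langle v_\ell,\xi\rangle,&\ell\in J,\ \xi\in\mathbb R^{I_\ell},\\ \kappa_\ell\langle w_\ell,\xi\rangle,&\ell\notin J,\ \xi\in\mathcal T_{w_\ell}M_\ell.\end{cases}$$

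Let $i=\min J$ and $V_i=\mathbb R^{I_i}$. Let $V_\ell=w_\ell^\perp$ for the other $\ell\in J$, and $V_\ell=\mathcal T_{w_\ell}M_\ell$ for $\ell\notin J$. By normalization, $w_\ell\notin V_\ell$ for $\ell\ne i$. Suppose that $\sum_\ell E_\ell(\xi_\ell)=0$ with $\xi_\ell\in V_\ell$. Take the indices $\ell\ne i$ in decreasing order. At each stage, every remaining term other than the $\ell$-th has $w_\ell$ as its $\ell$-th factor. Passing to the quotient by $\mathbb Rw_\ell$ in that factor gives $\xi_\ell=0$. Then $\xi_i=0$ as well.

The data therefore impose $\sum_\ell\dim V_\ell=D+1$ independent linear conditions on $T$. The tensors that admit a stalled sweep with $J\ne\emptyset$ thus form a set of dimension at most $P-1$. For all other $T$, every limit path has $y_1=\dots=y_{n-1}$, and this is a critical point with stable inner blocks.

*Nondegeneracy.* The same count with $J=\emptyset$, applied to critical points, has $D$ parameters and $D$ independent conditions. This is assumption 1 of Lemma 2.5.

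For assumption 2, let $e$ be a subgradient at $z$. Let $\nu_\ell$ be the normal at $x^{(\ell)}$ to the sphere or hyperplane, scaled so that $\langle\nu_\ell,x^{(\ell)}\rangle=1$. The vectors $\xi_\ell=e^{(\ell)}-\langle e^{(\ell)},x^{(\ell)}\rangle\nu_\ell$ again form a subgradient, and $\xi_\ell\perp x^{(\ell)}$. Hence $z$ is critical for the tensor
$$T+\sum_\ell\kappa_\ell^{-1}\,x^{(1)}\circ\dots\circ x^{(\ell-1)}\circ\xi_\ell\circ x^{(\ell+1)}\circ\dots\circ x^{(n)}.$$
By compactness, this differs from $T$ by $O(\|e\|)$ uniformly. So Lemma 2.5 applies.

*The first and last blocks.* Lemma 2.5 gives $\Phi(y_{n+1})=\Phi(y_1)$. Proportional elements of a normalized set agree up to sign. Thus either $y_{n+1}=y_1$, or blocks $n$ and $1$ both change sign. In the second case $\Phi(y_n)=-\Phi(y_1)$, and equality of values gives $\langle T,\Phi(y_1)\rangle=0$.

This does not happen for generic $T$. Otherwise some branch $\zeta_j$ would satisfy $\langle T,\nabla c_j(T)\rangle=0$ on an open set. Then $c_j(sT)=c_j(T)$ locally for $s$ near $1$, and differentiating in $T$ gives $s\Phi(\zeta_j(sT))=\Phi(\zeta_j(T))$. This is impossible, since proportional feasible products also agree up to sign. Hence $y_{n+1}=y_1$, and Theorem 2.3 applies. □

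For $n=2$, condition (4.2) is vacuous. So for generic data, the polar method of [12, Algorithm 5] converges linearly from every start, without the full rank assumption of [12, Theorem 4.6].

For larger $n$, condition (4.2) holds for finite unions of compact convex sets, whose projections are finite. This covers stochastic, sparse stochastic and permutation matrices. It also holds for square orthogonal matrices. Indeed, the orthogonal matrices nearest to a matrix of corank $s$ form an affine copy of $O(s)$, and
$$\dim\operatorname{aff}O(s)=s^2>s(s-1)=2\dim O(s).$$

Equality cannot be allowed in (4.2). Take three unit circles and
$$T=b_1^{(1)}\circ b_1^{(2)}\circ b_1^{(3)}+b_2^{(1)}\circ b_2^{(2)}\circ b_2^{(3)},$$
where each pair $b_1^{(\ell)},b_2^{(\ell)}$ is a basis of $\mathbb R^2$. These tensors form a set with nonempty interior [6]. In block $\ell$, give the label $j$ to a unit vector orthogonal to $b_j^{(\ell)}$. The contraction of $T$ with two differently labeled vectors vanishes. Hence $121\to221\to211\to212\to\cdots$ is a periodic run.

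### 4.2. Entropic problems with arbitrary data.

Let $Q$ and the $r_\ell$ be semialgebraic, with $r_\ell=+\infty$ outside the nonnegative orthant. For a temperature $\tau>0$ consider
$$h^\tau(z)=h(z)+\tau\langle z,\log z\rangle,\tag{4.4}$$
where the logarithm is entrywise and $0\log0=0$. The entropy is separable, so (4.4) has the form (1.2).

Here the finiteness hypothesis of [12] holds without any exceptional data. We use Ax's theorem [3] in the following form: *if $u_1,\dots,u_d$, $d\ge1$, are real analytic functions on an interval that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.* Its use to exclude overly large solution sets of exponential equations is an established idea; see Zilber [25].

**LEMMA 4.2.** *Let $M\subset(0,\infty)^m$ be a semialgebraic $C^1$ submanifold and let $G:M\to\mathbb R^m$ be a semialgebraic map, not necessarily continuous. Then the set $Z=\{x\in M:\log x-G(x)\perp\mathcal T_xM\}$ is finite.*

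*Proof.* The set $Z$ is definable in the real exponential field. If it is infinite, it has positive dimension. Its intersection with a suitable compact box in $(0,\infty)^m$ is then an infinite subanalytic set, and so contains a nonconstant analytic arc $x(t)$.

Let $W$ be the Zariski closure of the arc and let $s=\dim W$. Then $s$ is the transcendence degree of the field $K=\mathbb R(x(t))$. Partition $M\cap W$ into analytic semialgebraic cells on which $G$ is analytic [5]. After shortening the arc, which does not change $W$, we may assume that it lies in one cell $C$. Necessarily $\dim C=s$.

Choose an analytic semialgebraic frame $\xi_1,\dots,\xi_s$ of the tangent spaces of $C$. The graphs of $G$ and of the $\xi_j$ over $C$ have dimension $s$. Their entries along the arc are therefore algebraic over $K$.

Put $u=\log x(t)$. Let $L\subset\mathbb R^m$ be the span of the integer vectors $b$ for which $\langle b,u\rangle$ is constant, and let $d=m-\dim L\ge1$. For each such $b$, the monomial $x^b$ is constant on the arc and hence on $C$. Thus $\operatorname{diag}(x)^{-1}\xi\perp L$ for all $\xi\in\mathcal T_xC$. Since $\operatorname{diag}(x)^{-1}$ is positive definite, $\mathcal T_xC\cap L=\{0\}$.

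Consequently, as $b$ ranges over a basis of $L$, the equations
$$\langle b,u\rangle=\text{const},\qquad\langle\xi_j,u\rangle=\langle\xi_j,G\rangle\quad(j=1,\dots,s)$$
are $m-d+s$ independent linear equations for $u$, with coefficients algebraic over $K$. The transcendence degree of $\mathbb R(x,u)$ is therefore at most $s+(d-s)=d$. But $d$ entries of $u$ are $\mathbb Q$-linearly independent modulo constants, and $x=e^u$. This contradicts Ax's theorem. □

**THEOREM 4.3.** *For every semialgebraic $h$ as above, the following hold.*

1. *For every $\tau>0$, one finite set contains all accumulation points of all bounded runs for $h^\tau$. If each subproblem has at most one solution, every bounded run converges.*
2. *Suppose each $r_\ell$ is the indicator of a polyhedron $\{x\ge0:B_\ell x=b_\ell\}$. There is a finite set $E$ such that, if $\tau\in(0,\infty)\setminus E$ and each subproblem of $h^\tau$ has at most one solution, every bounded run converges linearly.*

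*Proof.* Partition the domain of each $r_\ell$ into semialgebraic cells on which $r_\ell$ is $C^1$ and the pattern of zero entries is constant. A stalled sweep is specified by $2n-2$ block values: two for each inner block, and one for each of the others. Assign a cell to each value, delete the zero entries, and let $M$ be the product of the resulting manifolds.

Each value $w$ solves a subproblem whose frozen blocks are among the other values. Hence
$$\tau(\log w+\mathbf 1)+\nabla_\ell Q+\nabla r_\ell$$
is normal to its cell, where $\nabla r_\ell$ is the gradient along that cell. Together these conditions have the form treated in Lemma 4.2. So there are finitely many stalled sweeps. Every block of every point of a limit path occurs in one of them, which proves finiteness.

Under uniqueness, every limit path is constant, so $p_{t+1}-p_t\to0$. A bounded sequence with this property and finitely many accumulation points converges.

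For part 2, delete the entries that vanish identically on the polyhedra. Each polyhedron then contains a positive point. At a point with a zero entry, the entropy has slope $-\infty$ toward that positive point. Blockwise minimizers therefore lie in the manifold $M$ of positive feasible points, whose tangent space is $V=\prod_\ell\ker B_\ell$.

Let $V'$ be $V$ or one of its factors. The Hessian
$$\nabla^2Q(z)+\tau\operatorname{diag}(z)^{-1}$$
is singular on $V'$ exactly when $\tau$ is one of finitely many generalized eigenvalues $\tau_j(z)$. When listed in increasing order, these are semialgebraic functions of $z\in M$. Apply Lemma 4.2 with $G(z)=-\mathbf1-\nabla Q(z)/\tau_j(z)$ where $\tau_j(z)>0$, and $G(z)=0$ elsewhere. It follows that there are only finitely many pairs $(z,\tau)$ with $\tau>0$ such that $z\in M$ is critical and one of these restrictions is singular. Let $E$ be the set of their temperatures.

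Now let $\tau\notin E$ and assume uniqueness. A bounded run converges by part 1, and its limit is a blockwise minimizer by Lemma 2.1. The Hessian there is nonsingular on $V$, so the limit is nondegenerate. On each $\ker B_\ell$ it is positive semidefinite and nonsingular, so every block is stable. Theorem 2.3 gives the linear rate. □

Uniqueness in part 2 is automatic when $Q$ is convex in each block. In particular, coordinatewise mean-field minimization, in which $Q$ is multi-affine on a product of simplices, converges linearly for every energy and every start at all but finitely many temperatures. The same holds for entropy-regularized stochastic Kronecker approximation of every matrix. In these strongly convex cases, convergence itself is within reach of Kurdyka–Łojasiewicz methods [24]. The additional conclusions are the finiteness and the linear rate for arbitrary data.

## 5. Conclusion.

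For a definable objective (1.2) with a generic linear term, a bounded run of alternating minimization can fail to converge linearly only if a limiting inner subproblem has an infinite solution set satisfying (1.4). That threshold is attained for every $n\ge3$, and with three blocks the failure can persist even when all steps are unique. For Kronecker approximation with normalized factors, a similar count needs only a generic matrix and gives the threshold $2$. For semialgebraic problems with an entropy term, Ax's theorem supplies the finiteness of accumulation points for all data.

## REFERENCES

[1] R. D. Anderson and V. L. Klee, *Convex functions and upper semi-continuous collections*, Duke Math. J., 19 (1952), pp. 349–357.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[3] J. Ax, *On Schanuel's conjectures*, Ann. of Math., 93 (1971), pp. 252–268.

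[4] J. C. Bezdek and R. J. Hathaway, *Convergence of alternating optimization*, Neural Parallel Sci. Comput., 11 (2003), pp. 351–368.

[5] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] V. de Silva and L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1084–1127.

[7] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[8] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[9] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[10] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

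[11] L. Grippo and M. Sciandrone, *On the convergence of the block nonlinear Gauss–Seidel method under convex constraints*, Oper. Res. Lett., 26 (2000), pp. 127–136.

[12] Y. Guan, N. Jiang, B. Dong, and M. T. Chu, *Convergence analysis of alternating direction methods: A general framework and its applications to tensor approximations*, manuscript.

[13] S. Hu and G. Li, *Convergence rate analysis for the higher order power method in best rank one approximations of tensors*, Numer. Math., 140 (2018), pp. 993–1031.

[14] S. Hu and K. Ye, *Generic linear convergence for algorithms of non-linear least squares over smooth varieties*, arXiv:2503.06877, 2025.

[15] Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: A general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.

[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

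[17] L. Peng and R. Vidal, *Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples*, arXiv:2305.14744, 2023.

[18] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[19] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Programming, 4 (1973), pp. 193–201.

[20] P. Tseng, *Convergence of a block coordinate descent method for nondifferentiable minimization*, J. Optim. Theory Appl., 109 (2001), pp. 475–494.

[21] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[22] C. F. Van Loan and N. Pitsianis, *Approximation with Kronecker products*, in Linear Algebra for Large Scale and Real-Time Applications, Kluwer, 1993, pp. 293–314.

[23] S. J. Wright, *Coordinate descent algorithms*, Math. Program., 151 (2015), pp. 3–34.

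[24] Y. Xu and W. Yin, *A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion*, SIAM J. Imaging Sci., 6 (2013), pp. 1758–1789.

[25] B. Zilber, *Exponential sums equations and the Schanuel conjecture*, J. London Math. Soc., 65 (2002), pp. 27–44.
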